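# Learning Coalition Structures without Searching

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who secretly pool their utilities can be detected by how they play. In Coalition Structure Learning (CSL), one designs games for $n$ agents, observes whether a default strategy profile is an equilibrium in each, and must recover the coalitions. Xu, Ling, and Fang proved that $n\log_2 n+3n$ normal form games suffice, and that this is optimal up to lower order terms. We give a simpler proof. A game with only two outcomes reveals any chosen binary digit of the largest member of any chosen agent's coalition, so a fixed list of $n\lceil\log_2 n\rceil$ games solves CSL. The proof uses no products of games, binary search, merging or loop invariants. It rests on the inequality $1+2+\dots+2^{k-1}<2^k$. We also give a short, separate proof of their auction bound, with the constant improved from $4.16$ to $2.78$.

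## 1 Introduction

A platform that serves many strategic agents, such as bidders or drivers, rarely knows which of them act together. Xu, Ling, and Fang (2024) introduced *Coalition Structure Learning* (CSL) to measure how many experiments it takes to find out. Their experiments ask whether an agent has a partner in a given set, and an adaptive search assembles the answers. We show that a game can ask directly for a digit of the coalition's name, which removes the need to search.

Consider the game in Figure 1. Agent 1 holds a button, and nobody else has a choice to make. Pressing is worth $+2$ to the coalition $\{1\}$, $-2$ to $\{1,2\}$, and $+5$ to $\{0,1,2,3\}$. Whatever agent 1's coalition is, it wants to press exactly when its largest member is odd.

| Action of agent 1 | Agent 0 | Agent 1 | Agent 2 | Agent 3 |
|---|---|---|---|---|
| Pass (default) | $0$ | $0$ | $0$ | $0$ |
| Press | $-1$ | $+2$ | $-4$ | $+8$ |

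*Figure 1: Utilities in a game that reveals one binary digit.*

In general, there are $n\ge2$ agents, which we number $N=\{0,1,\dots,n-1\}$. An unknown partition $\mathcal S^*$ divides them into coalitions, and $[i]$ denotes the coalition of agent $i$. Each coalition acts as one player, who controls the actions of all its members and receives the sum of their utilities. The learner presents a game with a default strategy profile. The oracle $\mathcal O$ returns *true* if this profile is a Nash Equilibrium, meaning that no coalition strictly gains by deviating, and *false* otherwise. The *sample complexity* is the number of games used to recover $\mathcal S^*$. Throughout, $L=\lceil\log_2 n\rceil$.

The main theorem of Xu, Ling, and Fang (2024, Theorem 3.2) solves CSL with $n\log_2n+3n$ normal form games by an algorithm called Iterative Grouping (IG). Our contributions are as follows. **(1).** We prove a stronger bound in a few lines, using games that are all fixed in advance (Lemma 3.1 and Theorem 3.2). This proof depends on nothing else in the paper. **(2).** We prove the matching lower bound without the asymptotics of Bell numbers (Theorem 3.1). **(3).** We prove a stronger auction bound without any coupon collector theorem (Theorem 4.1). Table 1 compares the results.

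| Setting | Xu, Ling, and Fang | This paper | Section |
|---|---|---|---|
| Lower bound | $n\log_2n-O(n\log\log n)$ | $n\log_2n-n\log_2\log_2n-2n$ | 3.1 |
| Normal form | $n\log_2n+3n$, adaptive | $n\lceil\log_2n\rceil$, non-adaptive | 3.3 |
| Congestion | $n\log_2n+3n$, adaptive | $n\lceil\log_2n\rceil$, non-adaptive | 3.4 |
| Auction (expected) | $(4.16+o(1))n\log_2n$ | $2.78\,n\log_2n+2n$ | 4 |

*Table 1: Earlier and new bounds on the sample complexity.*

Our upper bounds use different algorithms in the same model. For completeness, Appendix A also verifies the published bounds for IG and its auction version.

## 2 Related Work

The proof of Xu, Ling, and Fang (2024) has three layers. A Prisoner's Dilemma tests one pair of agents, a product of games tests many pairs at once, and an induction shows that repeated binary searches and merges recover $\mathcal S^*$.

The closest later work is by Xu, Feng, and Fang (2024), whose oracle returns one bit per agent. They use products of *directed prisoner's dilemmas*, in which a single agent moves, to run a binary search for the smallest member of each coalition. Running their searches one at a time gives the simplest earlier proof of the single-bit bound that we know. We borrow from them the use of a single mover and the labeling of a coalition by an extreme member. They also recover labels digit by digit, in an adaptive auction algorithm that first uses their richer oracle to isolate one representative per coalition.

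The normal form games of both papers test whether an agent has a partner in a set. In such a test, enlarging a coalition never removes a deviation. In Figure 1 it does, so our game asks a question that none of those tests can ask. This is what lets us drop the products, the search and its invariant.

The signed powers of two in our game are the standard way to write a decision list (Rivest 1987) as a linear threshold function. The function in Figure 1 is the ODD-MAX-BIT function of Beigel (1994). To our knowledge, this device has not been applied to CSL before. Black et al. (2024) learn partitions non-adaptively with a different oracle, which counts the parts that meet a set. Finally, the expectation argument in Section 4 is an instance of multiplicative drift (Doerr, Johannsen, and Winzen 2012), which we carry out directly.

## 3 CSL with Normal Form Games

In this section the learner may present any normal form game. We first record the lower bound and then meet it.

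### 3.1 Lower Bound of Sample Complexity

The argument is the information bound of Xu, Ling, and Fang (2024), with an explicit family of partitions in place of the Bell number estimate.

**Theorem 3.1.** *For $n\ge4$, every deterministic algorithm for CSL uses at least $n\log_2n-n\log_2\log_2n-2n$ games on some instance.*

**Proof of Theorem 3.1:** Let $k=\lceil n/\log_2n\rceil$. Put the first $k$ agents in different coalitions, and let each other agent join any one of them. This gives $k^{n-k}$ distinct structures. Since $q$ one-bit answers distinguish at most $2^q$ structures, the worst case requires
$$q\ge(n-k)\log_2k\ge\Big(n-\frac{n}{\log_2n}-1\Big)(\log_2n-\log_2\log_2n)\ge n\log_2n-n\log_2\log_2n-2n.\qquad\blacksquare$$

### 3.2 Digit Testing via Button Gadgets

Call $\ell(i)=\max\,[i]$ the **leader** of agent $i$. For $0\le b<L$, let $\mathrm{bit}_b(j)$ be the coefficient of $2^b$ in the binary expansion of $j$.

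**Definition 3.1.** In the **button gadget** $\mathcal B(i,b)$, agent $i$ has two actions, Pass and Press, and every other agent has one action. Pass is the default and gives everyone utility $0$. Press gives each agent $j\in N$ the utility
$$u_j=\begin{cases}+2^j&\text{if }\mathrm{bit}_b(j)=1,\\-2^j&\text{if }\mathrm{bit}_b(j)=0.\end{cases}$$

**Lemma 3.1.** *The default profile of $\mathcal B(i,b)$ is a Nash Equilibrium if and only if $\mathrm{bit}_b(\ell(i))=0$.*

**Proof of Lemma 3.1:** Only the coalition $[i]$ can deviate, and it gains by doing so exactly when $\sum_{j\in[i]}u_j>0$. The leader's term in this sum has absolute value $2^{\ell(i)}$. The other terms have total absolute value at most $\sum_{j<\ell(i)}2^j=2^{\ell(i)}-1$. So the sum has the sign of $u_{\ell(i)}$, which is positive exactly when $\mathrm{bit}_b(\ell(i))=1$. $\blacksquare$

### 3.3 The Leader Reading Algorithm

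The algorithm presents every button gadget once and reads the answers as binary numbers.

> **Algorithm 1: Leader Reading (LR)**
>
> **Input:** $n$ and the oracle $\mathcal O$. **Output:** a partition of $N$.
>
> 1. For each $i\in N$ and $0\le b<L$, set $d_{i,b}\gets0$ if $\mathcal O(\mathcal B(i,b))$ is true, and $d_{i,b}\gets1$ otherwise.
> 2. Return the partition that groups the agents $i$ by the value of $\sum_b d_{i,b}2^b$.

**Theorem 3.2.** *LR solves CSL with $n\lceil\log_2n\rceil<n\log_2n+n$ normal form games, all fixed in advance.*

**Proof of Theorem 3.2:** LR presents $nL$ games. Since $\ell(i)<2^L$, Lemma 3.1 gives $\sum_bd_{i,b}2^b=\ell(i)$. Two agents are in the same coalition exactly when they have the same leader. $\blacksquare$

This completes the proof of the main theorem. By Theorem 3.1, adaptivity cannot improve the leading term.

### 3.4 Extension to Other Settings

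**CSL with bounded payoffs.** The payoffs in Definition 3.1 have up to $n$ binary digits. They can be made constant at the price of more actions. Let agent $i$ either pass or name an agent $j$ with $\mathrm{bit}_b(j)=1$. Naming $j$ has three effects, which add up: $i$ pays $1$, $j$ receives $2$, and every agent larger than $j$ pays $2$. The coalition $[i]$ then gets $+1$ if $j=\ell(i)$ and at most $-1$ otherwise. So Lemma 3.1 and Theorem 3.2 also hold with integer payoffs in $[-3,2]$ and at most $n$ outcomes per game.

**CSL with congestion games.** Up to additive constants, $\mathcal B(i,b)$ is a congestion game. Give each $j\ne i$ the single strategy $\{e_j\}$, where resource $e_j$ costs $0$ with one user and $2^j$ per user with two. Give agent $i$ the strategies
$$\text{Pass}=\{e_j:j\ne i,\ u_j>0\}\cup\{p\},\qquad\text{Press}=\{e_j:j\ne i,\ u_j<0\}\cup\{p'\}.$$
Choose nonnegative constant costs for the private resources $p$ and $p'$ so that agent $i$'s cost under Pass minus its cost under Press is $u_i$. Switching to Press then changes the utility of every agent $j$ by $u_j$. So Theorem 3.2 holds for congestion games.

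## 4 CSL with Auctions

We turn to the AuctionCSL problem of Xu, Ling, and Fang (2024). In each round, a fresh value vector $\mathbf v$ is drawn independently and uniformly from $[0,1]^n$. The learner sees $\mathbf v$ and sets a reserve price for each agent. A highest bidder is offered the item at the larger of its own reserve and the highest other bid, and may decline. A coalition that buys the item gives it to the member who values it most. The default profile is truthful bidding.

Button gadgets are unavailable here, so this section does use binary search. Following Xu, Feng, and Fang (2024), we search for each agent's leader separately, so that the searches never interact.

### 4.1 Group Testing via Auction Gadgets

The following gadget and lemma are due to Xu, Ling, and Fang (2024). We include a proof.

**Definition 4.1.** Let $v_x$ be the unique largest entry of $\mathbf v$, let $v'$ be the second largest, and let $T\subseteq N\setminus\{x\}$. The **auction gadget** $\mathcal A(\mathbf v,T)$ has reserve $v'$ for the agents in $T$ and reserve $v_x$ for all others.

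**Lemma 4.1.** *Truthful bidding is a Nash Equilibrium of $\mathcal A(\mathbf v,T)$ if and only if $T\cap[x]=\varnothing$.*

**Proof of Lemma 4.1:** Under truthful bidding, $x$ is offered the item at price $v_x$, so every coalition gets $0$. To gain, a coalition must buy at a price below $v_x$. The bid of $x$ prevents this for every coalition other than $[x]$. If $T\cap[x]=\varnothing$, the reserves prevent it for $[x]$ too. If $j\in T\cap[x]$, then $x$ and $j$ can swap bids, buy at price $v'$, and gain $v_x-v'>0$. $\blacksquare$

### 4.2 Finding Leaders under Random Valuations

For each agent $i$ we keep an interval $[a_i,c_i]$ containing $\ell(i)$, and halve it whenever $i$ has the highest value. Ties in value have probability zero.

> **Algorithm 2: Leader Search (LS)**
>
> **Input:** $n$ and the oracle $\mathcal O$. **Output:** a partition of $N$.
>
> 1. Set $a_i\gets i$ and $c_i\gets n-1$ for all $i\in N$.
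> 2. While $a_i<c_i$ for some $i$:
>    - Draw $\mathbf v$. Set $x\gets\arg\max_jv_j$ and $h\gets\lfloor(a_x+c_x)/2\rfloor$.
>    - If $\mathcal O(\mathcal A(\mathbf v,\{j\in N:j>h\}))$ is true, set $c_x\gets h$. Otherwise set $a_x\gets h+1$.
> 3. Return the partition that groups the agents $i$ by the value of $a_i$.

**Theorem 4.1.** *LS solves AuctionCSL with expected sample complexity at most $4n\ln n+2n\le2.78\,n\log_2n+2n$.*

**Proof of Theorem 4.1:** Since $x\le a_x\le h$, Lemma 4.1 applies, and the oracle returns true exactly when $\ell(x)\le h$. Thus $a_i\le\ell(i)\le c_i$ holds throughout, and the output is correct.

Let $\tau$ be the number of rounds. Let $W_t=\sum_i(c_i-a_i)$ after $t$ rounds, with $W_t=0$ after termination. Each round shrinks one uniformly random summand to at most half its value, so $\mathbb E[W_{t+1}]\le(1-\frac1{2n})\mathbb E[W_t]$. As $W_0\le n^2/2$, Markov's inequality gives
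$$\Pr[\tau>t]=\Pr[W_t\ge1]\le\tfrac{n^2}{2}\,e^{-t/(2n)}.$$
Any tail bound $\Pr[\tau>t]\le Ke^{-t/(2n)}$ with $K\ge1$ implies
$$\mathbb E[\tau]=\sum_{t\ge0}\Pr[\tau>t]\le1+\int_0^\infty\min\{1,Ke^{-t/(2n)}\}\,dt=1+2n+2n\ln K.\tag{1}$$
With $K=n^2/2$, this is at most $4n\ln n+2n$. Finally, $4\ln2<2.78$. $\blacksquare$

The tail bound in this proof also gives a high-probability guarantee.

**Corollary 4.1 (PAC Complexity).** *For $\delta\in(0,1)$, LS outputs $\mathcal S^*$ within $\lceil4n\ln n+2n\ln(1/\delta)\rceil$ auctions with probability at least $1-\delta$.*

## 5 Conclusion and Discussion

When each agent's stake outweighs the stakes of all smaller agents combined, a coalition acts as its largest member would. This observation is enough to solve CSL non-adaptively, with sample complexity optimal up to lower order terms. The button affects every agent, so our proof does not cover the separate extension to graphical games of degree one in Xu, Ling, and Fang (2024). Two questions remain: (i) whether non-adaptive learning can save a term of order $n\log\log n$, as Theorem 3.1 would allow, and (ii) what the best constant is for AuctionCSL.

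## A Bounds for the Original Algorithms

Xu, Ling, and Fang (2024) state their upper bounds for two specific algorithms, IG and AuctionIG. We verify both statements here, although nothing above depends on them. The count for IG is essentially theirs. The argument for AuctionIG replaces their potential function and the coupon collector asymptotics they cite.

Both algorithms use games that *test* a set $T$ at an agent $x\notin T$. The test is *positive* when $T\cap[x]\ne\varnothing$. AuctionIG tests by Lemma 4.1. IG has $x$ play a separate Prisoner's Dilemma with each $j\in T$, with utilities added and defection as the default. If some $j\in T$ lies in $[x]$, then $x$ and $j$ gain by cooperating. Otherwise each coalition holds at most one seat in each dilemma, where defection is a best response. So the oracle returns false exactly when the test is positive.

Both algorithms maintain a partition of $N$ into *blocks*, initially singletons. Each block $B$ has a candidate set $T_B$, which is empty when $B$ is created. A *step* at $x\in B$ uses one test at $x$:

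- If $T_B=\varnothing$, test $N\setminus B$. Set $T_B\gets N\setminus B$ if the test is positive, and otherwise mark $B$ *final*.
- If instead $T_B\ne\varnothing$, split it as evenly as possible and test one half. Keep that half if the test is positive, and otherwise keep the other.

If this leaves $T_B=\{y\}$, the step ends by replacing $B$ and the block of $y$ with their union.

IG takes each agent $x$ in turn and repeats steps at $x$ until a step marks a block final. AuctionIG makes one step per item, at the agent of highest value, until all blocks are final.

**Theorem A.1.** *Both algorithms output $\mathcal S^*$. IG uses at most $n\log_2n+3n$ games. AuctionIG uses at most $6n\ln n+O(n)\le(4.16+o(1))n\log_2n$ auctions in expectation.*

**Proof of Theorem A.1:** Every step preserves two facts: each block $B$ lies inside a coalition, and a nonempty $T_B$ is a subset of $N\setminus B$ that meets this coalition. So a block that is a whole coalition is marked final by any step in it. Any other block is never marked, and is merged after at most $L+1$ steps in it. In particular, the output is $\mathcal S^*$.

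In IG, exactly $n$ steps mark a block. The other steps form runs of length at most $L+1$, each ending in one of at most $n-1$ merges. The total is at most $n+(n-1)(L+1)\le n\log_2n+3n$.

For AuctionIG, fix a coalition of size $s$. At most $2s-1$ blocks ever appear inside it, so it is final once it has received $2s(L+1)$ steps. Among the first $t$ items, the number $X$ whose highest value lies in this coalition is binomial with parameters $t$ and $s/n$. Hence $\mathbb E[2^{-X}]=(1-\frac{s}{2n})^t$. By Markov's inequality and $2^L<2n$,
$$\Pr[X<2s(L+1)]\le4^{s(L+1)}e^{-st/(2n)}\le\big(16n^2e^{-t/(2n)}\big)^s.$$
Since $\min\{1,z^s\}\le z$ for $z\ge0$, this probability is at most $16n^2e^{-t/(2n)}$. A union bound over the coalitions shows that the number $\tau$ of auctions satisfies $\Pr[\tau>t]\le16n^3e^{-t/(2n)}$. Now (1) gives $\mathbb E[\tau]\le6n\ln n+O(n)$, and $6\ln2<4.16$. $\blacksquare$
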